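# Choosing the origin of the response in empirical likelihood for the derivative of a regression function

Claude

*Autonomous unpublished manuscript*

The local linear empirical log-likelihood ratio for a regression derivative has a $\chi_1^2$ limit after multiplication by $r=1+m^2(x)/\sigma^2(x)$. Both the ratio and $r$ change when a constant is added to the response. We ask for which origins of the response the scaled ratio has a tail bounded by a multiple of $e^{-t/2}$, uniformly over sample sizes and designs. When the regression is linear and the errors are independent and identically distributed with finite skewness $\kappa$, there is at most one such origin. It lies $(2+\sqrt{4+\kappa^2})/\kappa$ standard deviations below $m(x)$, and there is none if $\kappa=0$. At this origin the bound $2e^{-t/2}$ holds for skew binomial, Poisson and negative binomial errors, and for skew Pearson errors other than type IV. A version for the smoothed derivative covers nonlinear location–scale models. For inverse gamma responses we find the exact worst case over designs, which is the law of a gamma deviance. Throughout, the origin and the scale factor are population quantities or known bounds, not estimates.

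*Keywords:* derivative function; empirical likelihood; finite-sample inequality; inverse gamma distribution; local linear fitting; Stein kernel

## 1. Introduction

Suppose that independent responses $Y_1,\dots,Y_n$ are observed at points $X_1,\dots,X_n$, with regression and variance functions

$$m(x)=\mathrm E(Y|X=x),\qquad \sigma^2(x)=\mathrm{var}(Y|X=x).$$

Chen and Qin (2000) combined the empirical likelihood of Owen (1988) with local linear fitting to obtain confidence intervals for $m(x)$. Qin and Tsao (2005) did the same for $m'(x)$. Their log-likelihood ratio $l$ needs a scale factor: it is $r\cdot l$, with $r=1+m^2(x)/\sigma^2(x)$, that is asymptotically $\chi^2_1$. Scaled limits also occur when nuisance parameters are estimated (Hjort *et al.* 2009) or bias is corrected (Fang *et al.* 2025). For Wald-type intervals for derivatives, Calonico *et al.* (2022) give a higher-order asymptotic theory.

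The factor of Qin and Tsao is unusual in that it depends on where the zero of the response is placed. Replacing $Y$ by $Y-c$ changes neither $m'(x)$ nor its estimator, but it changes both $l$ and $r$. There is thus one procedure for each origin $c$, and the limit theorem does not distinguish between them. It is natural to ask whether there is an origin at which $r$ remains the right scale in small samples and far into the tail. The obvious candidate is $c=m(x)$, where $r=1$. At that origin, however, $l$ is infinite with positive probability, which is the obstruction behind the coverage bounds of Tsao (2004).

The closest finite-sample results concern non-negative means. Ming *et al.* (2026) and Zhu and Duchi (2026) proved a conjecture of Wang and Zhao (2003) that bounds the tail of a one-sided nonparametric log-likelihood ratio by $e^{-t/2}$, and Ming *et al.* allow unequal means. These bounds have scale factor one. They also restrict the Lagrange multiplier to the range in which every factor of the likelihood is non-negative for all possible data. The weights of a derivative take both signs, so for unbounded responses this range is the single point zero. Ramdas and Martinez-Taboada (2026) treat unbounded means with other statistics. Tail bounds for parametric likelihood ratios are given by Walther (2021) and, uniformly over logistic designs, by Chardon *et al.* (2026).

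Here we study the unrestricted statistic of Qin and Tsao with its own factor $r$. For linear regression with identically distributed errors having a finite third moment, we show that at most one origin gives a tail bound $Ce^{-t/2}$ for all designs. This origin is determined by the skewness and is never $m(x)$. We then prove that it does give the bound, with $C=2$, for most of the classical skew families. The normal approximation statistic admits no such bound when the skewness is non-zero, even if the variance is known. So the dependence on the origin, which looks like a defect of the method, can be used to absorb skewness. Behind this lies an exactly solvable case: for inverse gamma responses, $\exp(-rl/2)$ is proportional to a true conditional density.

Section 2 defines the statistic and states the results. Section 3 works out examples. The proofs are in Section 4.

## 2. Finite-sample theory of the scaled empirical likelihood ratio

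### 2.1. The statistic and its origin

All probabilities are conditional on the design $X_1,\dots,X_n$, and the responses are integrable. Fix $x$, a bandwidth $h$ and a kernel $K$, and put $K_h(t)=K(t/h)/h$. We consider only designs that satisfy the following condition.

**Condition 1.** *The kernel is non-negative and vanishes outside $[-1,1]$, and $K_h(X_i-x)>0$ for at least two distinct values of $X_i$.*

The local linear weights for the derivative are

$$w_i=\Big(s_{n1}-\frac{X_i-x}{h}s_{n0}\Big)K_h(X_i-x),\qquad s_{nj}=\frac1n\sum_{i=1}^n\Big(\frac{X_i-x}{h}\Big)^jK_h(X_i-x).$$

They sum to zero. The estimator $\widehat m'(x)=\sum w_iY_i/\sum w_i(X_i-x)$ has expectation

$$b_n=\frac{\sum w_i\,m(X_i)}{\sum w_i(X_i-x)}.$$

As Qin and Tsao point out, this smoothed derivative is the actual target of the empirical likelihood. It is a weighted average of slopes of chords of $m$. Hence $b_n=m'(x)$ if $m$ is linear, and $|b_n-m'(x)|\le Bh$ if $|m''|\le B$ on $[x-h,x+h]$.

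For an origin $c$ and a slope $b$, let $U_i=Y_i-c-b(X_i-x)$ and

$$l_c(b)=-2\log\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_iw_iU_i=0\Big\}.$$

This is the statistic of Qin and Tsao computed from the responses $Y_i-c$. Its scale factor is

$$r=1+\mu^2,\qquad \mu=\frac{m(x)-c}{\sigma(x)}.$$

We use the standard dual form (Owen 1988; Mykland 1995),

$$l_c(b)=2\log\sup_{\lambda\in\mathbb R}M(\lambda),\qquad M(\lambda)=\prod_{i=1}^n(1+\lambda w_iU_i)_+, \tag{1}$$

which also holds when the statistic is infinite. At $b=b_n$ we have, for every $c$,

$$\sum_{i=1}^n w_i\,\mathrm EU_i=0. \tag{2}$$

For $\rho\ge1$, let $\mathcal S_\rho$ be the class of integrable random variables $U$ such that

$$\Phi_\rho(s)\equiv\mathrm E(1+sU)_+^{\rho}\le\exp(\rho s\,\mathrm EU)\qquad\text{for all real }s. \tag{3}$$

**Theorem 1.** *Let $\rho\ge1$.*

(a) *If, at $b=b_n$, each $U_i$ with $w_i\neq0$ belongs to $\mathcal S_\rho$, then*

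$$P\big(\rho\, l_c(b_n)\ge t\big)\le2e^{-t/2},\qquad t\ge0. \tag{4}$$

(b) *Let $Y_i=c+b(X_i-x)+U_i$, where the $U_i$ are independent copies of $U$. If there is a constant $C$ such that $P(\rho\,l_c(b)\ge t)\le Ce^{-t/2}$ for all $t\ge0$, all $n$ and all designs, then $U\in\mathcal S_\rho$.*

The class $\mathcal S_\rho$ therefore plays the part that the sub-Gaussian class plays for linear statistics. The case $\rho=r$ corresponds to strict sub-Gaussianity (Buldygin and Kozachenko 2000), in which the exponent contains the true variance.

### 2.2. The calibrating origin

Consider first the model

$$Y_i=a+b(X_i-x)+\sigma\varepsilon_i, \tag{5}$$

where $\sigma>0$ and the $\varepsilon_i$ are independent copies of $\varepsilon$.

**Condition 2.** *$\mathrm E\varepsilon=0$, $\mathrm E\varepsilon^2=1$ and $\mathrm E|\varepsilon|^3<\infty$.*

Call the origin $c$ *calibrating* if, for some constant $C$,

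$$P\big(r\,l_c(b)\ge t\big)\le Ce^{-t/2}\qquad\text{for all }t\ge0,\text{ all }n\text{ and all designs.}$$

By Theorem 1, this holds if and only if $\mu+\varepsilon\in\mathcal S_r$, and one may then take $C=2$. Write $\kappa=\mathrm E\varepsilon^3$. When $\kappa\ne0$, put

$$\mu_*=\frac{2+\sqrt{4+\kappa^2}}{\kappa},\qquad r_*=1+\mu_*^2.$$

The number $\mu_*$ is the root of $\kappa(\mu^2-1)=4\mu$ with $|\mu|>1$, so $r_*>2$.

Our sufficient condition uses the Stein kernel (Stein 1986). For an integrable variable $V$, let

$$H_V(y)=\mathrm E\{(V-\mathrm EV)\,1(V>y)\}.$$

When the variance is finite, this is a multiple of the zero-bias density of Goldstein and Reinert (1997). If $V$ has a density $f$ that is positive on an interval and zero elsewhere, set $\tau_V=H_V/f$ on that interval. If the support of $V$ consists of consecutive points of a lattice of span $\delta$, set

$$\tau_V(y)=\frac{\delta\{H_V(y)+H_V(y-\delta)\}}{2P(V=y)}$$

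at those points.

**Condition 3.** *The law of $\varepsilon$ is of one of these two kinds, $\kappa\neq0$ and $\mathrm E|\varepsilon|^{r_*+1}<\infty$. Moreover, $y^2-r_*\tau_\varepsilon(y)$ agrees almost surely with a convex function on an interval.*

The convexity requirement is met whenever $\tau_\varepsilon$ is concave. By a *Pearson law* we mean a continuous law whose Stein kernel is a polynomial of degree at most two. It is of *type IV* if this polynomial has degree two and no real zero. The other skew Pearson laws are the beta, gamma, beta prime and inverse gamma laws, up to affine maps.

**Theorem 2.** *Assume model (5) and Condition 2.*

(a) *If $c$ is calibrating, then $\kappa\ne0$, the variable $\mu+\varepsilon$ has constant sign, and*

$$c=m(x)-\mu_*\sigma. \tag{6}$$

(b) *Under Condition 3, the origin (6) is calibrating. Condition 3 holds for standardized Poisson and negative binomial errors, and for standardized binomial errors with success probability other than $1/2$.*

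(c) *A Pearson law with $\kappa\ne0$ has a calibrating origin if and only if it is not of type IV.*

The next result shows that failure at other origins is typically severe and occurs for ordinary designs. It also gives the comparison with the normal approximation.

**Proposition 1.** *Assume model (5) and Condition 2.*

(a) *Suppose that $\mu\neq0$, $\kappa(\mu^2-1)\ne4\mu$ and $\mathrm E|\varepsilon|^r<\infty$. Take a sequence of designs with $N\to\infty$ non-zero weights, along which $|\sum w_i^3|/(N\max|w_i|^3)$ is bounded away from zero. Then there is a $\delta>0$ such that, for all large $N$,*

$$\sup_{t\ge0}\,e^{t/2}P\big(r\,l_c(b)\ge t\big)\ge e^{\delta N}.$$

(b) *Let $Z=\{\widehat m'(x)-b\}/\{\mathrm{var}\,\widehat m'(x)\}^{1/2}$. If $\kappa\ne0$, there is no constant $C$ such that $P(Z^2\ge t)\le Ce^{-t/2}$ for all $t\ge0$, all $n$ and all designs.*

The condition on the designs in (a) says that the weights are skew, as they are for the biweight kernel at the boundary of an equally spaced design.

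Linearity and constant variance are not needed for the bound itself.

**Corollary 1.** *Let $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$, with arbitrary functions $m$ and $\sigma>0$. Suppose that $\varepsilon$ satisfies Condition 2 with $\kappa>0$ and has a calibrating origin in model (5). If*

$$c\le\min_{i:\,w_i\ne0}\big\{m(X_i)-b_n(X_i-x)-\mu_*\sigma(X_i)\big\}, \tag{7}$$

*then $P(r_*\,l_c(b_n)\ge t)\le2e^{-t/2}$ for all $t\ge0$.*

If $m'$ and $\sigma$ are continuous at $x$, the right-hand side of (7) tends to $m(x)-\mu_*\sigma(x)$ as $h\to0$. At the largest origin allowed by (7), the factor $r$ therefore tends to $r_*$, so no scale is lost in the limit.

### 2.3. Inverse gamma responses

Let $\rho>1$, and let $G$ have the gamma distribution with shape $\rho+1$ and scale one. The inverse gamma variable $\rho/G$ has mean one and variance $1/(\rho-1)$. Every positive multiple of it thus has scale factor $r=\rho$ at the origin zero. Define

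$$D_\rho=2\{G-\rho-\rho\log(G/\rho)\}.$$

**Theorem 3.** *Let $\rho>1$ and $b=b_n$, and suppose that $\theta_i=\mathrm EU_i>0$ for each $i$ with $w_i\ne0$.*

(a) *If each such $U_i$ is distributed as $\theta_i\rho/G$, then*

$$P\big(\rho\,l_c(b_n)\ge t\big)\le P(D_\rho\ge t),\qquad t\ge0. \tag{8}$$

*When the $\theta_i$ are equal, the right-hand side is, for each $t$, the supremum of the left-hand side over all sample sizes and designs.*

(b) *If each such $U_i$ is smaller than $\theta_i\rho/G$ in the convex order, then*

$$P\Big(\rho\,l_c(b_n)\ge t+2\rho\log\frac{\rho}{\rho-1}\Big)\le P(D_\rho\ge t),\qquad t\ge0.$$

*The convex ordering holds whenever $U_i$ is positive and has a density $f_i$ with $\rho H_{U_i}(u)\le u^2f_i(u)$ almost everywhere.*

The law of $D_\rho$ is unchanged if $G$ is given shape $\rho$. Indeed, the two gamma densities differ by a multiple of the derivative of $g^\rho e^{-g}$, and this function has equal values at the two ends of each sublevel set of $D_\rho$. For integer $\rho$, therefore, $D_\rho$ is distributed as the likelihood ratio statistic for an exponential mean based on $\rho$ observations. It converges in law to $\chi^2_1$ as $\rho\to\infty$.

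Finally, these inequalities give confidence sets. Under the assumptions of Theorem 1(a), the set

$$\{b:\ \rho\,l_c(b)\le 2\log(2/\alpha)\} \tag{9}$$

contains $b_n$ with probability at least $1-\alpha$, for every $n$. Under those of Theorem 3(a), the critical value may be replaced by the upper $\alpha$ point of $D_\rho$. The origin may depend on the design and on $b$, but not on the responses.

## 3. Examples

Table 1 lists calibrating origins when $m$ is constant. The entries follow directly from (6).

**Table 1.** Calibrating origins for some response distributions

| Response | $\kappa$ | $\mu_*$ | Origin $c$ |
|---|---|---|---|
| Bernoulli, mean $1/5$ | $3/2$ | $3$ | $-1$ |
| Poisson, mean $\theta$ | $\theta^{-1/2}$ | $2\sqrt\theta+\sqrt{4\theta+1}$ | $-\theta-\sqrt{4\theta^2+\theta}$ |
| Gamma, shape $k$, scale one | $2k^{-1/2}$ | $\sqrt k+\sqrt{k+1}$ | $-\sqrt{k(k+1)}$ |
| $\rho/G$, with $\rho>2$ | $4\sqrt{\rho-1}/(\rho-2)$ | $\sqrt{\rho-1}$ | $0$ |

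By the first row, a binary response with success probability $1/5$ should be coded as 1 and 2. Then $r=10$, and $P(10\,l\ge t)\le2e^{-t/2}$ for every design. With the coding 0 and 1, or after centring, no multiple of $e^{-t/2}$ bounds the tail of $r\cdot l$.

The exact origin depends on unknown parameters, but a bound on them can be enough. Consider Poisson regression in which $m$ is arbitrary except that $0<m\le\theta_0$ on the window, where $\theta_0\ge1/8$ is known. The Stein kernel of $Y_i$ is $\{m(X_i)+Y_i\}/2$, and

$$(Y_i+3\theta_0)^2-8\theta_0\{m(X_i)+Y_i\}\ge(Y_i-\theta_0)^2\ge0.$$

By Lemmas 2 and 3 below, the set (9) is valid with $\rho=16\theta_0$ and $c=-3\theta_0-|b|h$. At $m=\theta_0$ and $b=0$ the asymptotic factor is $r=16\theta_0+1$, only one more than $\rho$.

For gamma responses with shape $k>1/4$ and scale one, the Stein kernel is $Y$, and $4kY\le(Y+k)^2$. Theorem 3(b) therefore applies at the origin $-k$, with $\rho=4k=r-1$.

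At the 95% level the critical value in (9) is 7.38, against the asymptotic value 3.84. For inverse gamma responses most of this gap disappears. The 95% points of $D_\rho$ are 4.15, 4.00 and 3.97 for $\rho=2$, 4 and 5. By Theorem 3(a) these values are valid even when the window contains only two observations, and no smaller values are valid for all designs.

## 4. Proofs of theorems

We first establish four lemmas. Lemma 1 adapts the first-passage argument of Ming *et al.* (2026) to a power of the likelihood.

**Lemma 1.** *Let $W_1,\dots,W_n$ be independent and $M(\lambda)=\prod(1+\lambda W_i)_+$. If $\mathrm EM(\lambda)^\rho\le1$ for all $\lambda\ge0$, then $P(\sup_{\lambda\ge0}M(\lambda)^\rho\ge u)\le1/u$ for all $u>1$.*

**Proof.** Take a grid $0=\lambda_0<\dots<\lambda_J$, omitting any points at which $M=0$ almost surely. Put

$$Z_k=M(\lambda_k)^\rho/\mathrm EM(\lambda_k)^\rho\ge M(\lambda_k)^\rho,\qquad \mathrm dQ_k=Z_k\,\mathrm dP.$$

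The $W_i$ are independent under each $Q_k$. The density of their $i$th marginal under $Q_{k+1}$, relative to that under $Q_k$, is proportional to $\{(1+\lambda_{k+1}w)_+/(1+\lambda_kw)\}^\rho$. This is non-decreasing on $\{w:1+\lambda_kw>0\}$, so each $W_i$ is stochastically larger under $Q_{k+1}$.

The indicator of $A_k=\{\max_{j\le k}Z_j<u\}$ is non-increasing in each $W_i$. Hence

$$Q_k(A_k)\ge Q_{k+1}(A_k)\ge Q_{k+1}(A_{k+1})+uP(A_k\setminus A_{k+1}).$$

Summing over $k$ gives $P(A_J^c)\le1/u$. Let the grids increase to the non-negative rationals. As $M$ is continuous, $P(\sup M^\rho>u)\le1/u$. Applying this at levels increasing to $u$ gives the result. □

**Lemma 2.** *The class $\mathcal S_\rho$ is closed under multiplication by constants and contains $\rho/G$. If $U\in\mathcal S_\rho$, $\mathrm EU>0$ and $\delta\ge0$, then $U+\delta\in\mathcal S_\rho$.*

**Proof.** The first claim is immediate from (3). The second follows from

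$$\mathrm E(1+s\rho/G)_+^\rho=\frac1{\Gamma(\rho+1)}\int_0^\infty(g+\rho s)_+^\rho e^{-g}\,\mathrm dg=e^{\rho s}P(G>\rho s).$$

For the third, let $\theta=\mathrm EU$ and $s'=s(\theta+\delta)/\theta$. Then $1+s(U+\delta)$ is a convex combination of $1+s'U$ and its mean. By convexity and Jensen's inequality,

$$\mathrm E\{1+s(U+\delta)\}_+^\rho\le\mathrm E(1+s'U)_+^\rho\le e^{\rho s(\theta+\delta)}.\qquad\square$$

We shall use the identity

$$\mathrm E\{(V-\mathrm EV)g(V)\}=\int g'(y)H_V(y)\,\mathrm dy. \tag{10}$$

It follows from Fubini's theorem when $g$ is continuously differentiable, $|g'(y)|\le C(1+|y|^{q-1})$ and $\mathrm E|V|^{q+1}<\infty$ for some $q\ge1$. If $g'$ is also convex, then

$$\int g'(y)H_V(y)\,\mathrm dy\le\mathrm E\{\tau_V(V)g'(V)\}, \tag{11}$$

with equality when $g'$ is affine. In the continuous case (11) is an identity. In the lattice case $H_V$ is non-negative and constant between lattice points, and (11) is the trapezoidal bound for the integral of a convex function.

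**Lemma 3.** *Let $\rho\ge2$, and let $U$ have a Stein kernel and satisfy $\mathrm E|U|^{\rho+1}<\infty$. Put $g_s(u)=(1+su)_+^{\rho-1}$. If*

$$\mathrm E\big[\{U^2-\rho\,\tau_U(U)\}\,g_s(U)\big]\ge0\qquad\text{for all real }s,$$

*then $U\in\mathcal S_\rho$.*

**Proof.** Let $\theta=\mathrm EU$. We have

$$\rho^{-1}\Phi_\rho'(s)=\mathrm E\{Ug_s(U)\}=\mathrm E\{U(1+sU)_+^\rho\}-s\,\mathrm E\{U^2g_s(U)\}.$$

Subtracting $\theta\Phi_\rho(s)$ and using (10) gives

$$\rho^{-1}\Phi_\rho'(s)-\theta\Phi_\rho(s)=s\Big[\rho\int g_s(u)H_U(u)\,\mathrm du-\mathrm E\{U^2g_s(U)\}\Big].$$

Since $g_s$ is convex, (11) and the hypothesis show that the bracket is non-positive. Thus $e^{-\rho\theta s}\Phi_\rho(s)$ is largest at $s=0$, where it equals one. □

The last lemma compares sublevel sets. Let $F_0(t)=t-1-\log t$, and let $\Lambda_0(y)$ be the length of $\{t>0:F_0(t)\le y\}$. For a general convex function the length of the sublevel set is concave in the level, which leads to a comparison with the exponential law; compare Fradelizi *et al.* (2016). For the logarithm of a polynomial with real zeros, a stronger statement holds.

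**Lemma 4.** *Let $a_1,\dots,a_N$ be non-zero numbers with sum zero. Let $F(z)=-\sum\log(1+a_iz)$ on the interval where all the $1+a_iz$ are positive, and let $\Lambda(y)$ be the length of $\{F\le y\}$. Then $\Lambda/\Lambda_0$ is non-increasing on $(0,\infty)$.*

**Proof.** The function $F$ is strictly convex, has minimum $F(0)=0$ and tends to infinity at both ends of its domain. Define

$$\varphi(q,\xi)=\log(1-q+qe^{\xi})-q\xi,\qquad y_0(\xi)=\max_{0\le q\le1}\varphi(q,\xi),$$

$$A(\xi)=e^\xi-1-\xi,\qquad \psi(\xi)=\Big\{\frac1{A(\xi)}+\frac1{A(-\xi)}\Big\}^{-1}.$$

Both $y_0$ and $\psi$ are even.

Fix $y>0$, and let $z_-<0<z_+$ solve $F=y$. The numbers $\xi_i=\log\{(1+a_iz_+)/(1+a_iz_-)\}$ are non-zero and sum to zero. Therefore

$$y-F\big((1-q)z_-+qz_+\big)=\sum_i\varphi(q,\xi_i),\qquad 0\le q\le1. \tag{12}$$

Maximizing over $q$ gives $y\le\sum y_0(\xi_i)$. Differentiating (12) at $q=0$ and $q=1$ gives

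$$-\Lambda(y)F'(z_-)=\sum A(\xi_i),\qquad \Lambda(y)F'(z_+)=\sum A(-\xi_i).$$

Since $\Lambda'(y)=1/F'(z_+)-1/F'(z_-)$, it follows that

$$\frac{\Lambda(y)}{\Lambda'(y)}=\Big\{\frac1{\sum A(\xi_i)}+\frac1{\sum A(-\xi_i)}\Big\}^{-1}
=\min_q\sum_i\big\{q^2A(\xi_i)+(1-q)^2A(-\xi_i)\big\}\ge\sum_i\psi(\xi_i). \tag{13}$$

Now let $t_-<1<t_+$ solve $F_0=y$, and put $\xi=\log(t_+/t_-)=t_+-t_-=\Lambda_0(y)$. Then $y-F_0((1-q)t_-+qt_+)=\varphi(q,\xi)$. The same calculation, now with a single term, gives

$$y=y_0(\xi),\qquad \Psi(y)\equiv\Lambda_0(y)/\Lambda_0'(y)=\psi(\xi).$$

Hence $\psi=\Psi\circ y_0$.

We claim that $\Psi$ is increasing and concave, with $\Psi(0+)=0$. Write $\xi=2v$, $\beta=v\coth v-1$ and $\eta=1-v^2/\sinh^2v$. Both $\beta$ and $\eta$ increase from zero, and $\eta<1$. Direct calculation gives $\psi=2\beta+\eta$. With a dot denoting $v\,\mathrm d/\mathrm dv$,

$$\dot\beta=\beta+\eta,\qquad\dot\eta=2\beta(1-\eta),\qquad\dot y=\psi.$$

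Consequently

$$\Psi'(y)=\frac{\dot\psi}{\psi}=2-\frac{2}{2/\eta+1/\beta},$$

which is positive and decreasing in $v$. This proves the claim.

In particular $\Psi$ is subadditive, and (13) yields

$$\frac{\Lambda(y)}{\Lambda'(y)}\ge\sum_i\Psi\big(y_0(\xi_i)\big)\ge\Psi\Big(\sum_iy_0(\xi_i)\Big)\ge\Psi(y)=\frac{\Lambda_0(y)}{\Lambda_0'(y)}.\qquad\square$$

**Proof of Theorem 1.** (a) By (2) and (3), $\mathrm EM(\lambda)^\rho\le1$ for all real $\lambda$. Apply Lemma 1 to $W_i=w_iU_i$ and to $W_i=-w_iU_i$, and use (1).

(b) Let $0<\rho'<\rho$. Integrating the assumed tail bound gives, for every $\lambda$,

$$\mathrm EM(\lambda)^{\rho'}\le\mathrm Ee^{\rho'l_c(b)/2}\le1+\frac{C\rho'}{\rho-\rho'}. \tag{14}$$

Choose two distinct points of positive kernel weight, and place $j$ observations at one and $jk$ at the other. The weights are non-zero and sum to zero, so they are proportional to $1$ and $-1/k$ respectively. By (14), $\{\Phi_{\rho'}(s)\Phi_{\rho'}(-s/k)^k\}^j$ is bounded in $j$. Hence

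$$\Phi_{\rho'}(s)\,\Phi_{\rho'}(-s/k)^k\le1.$$

Moreover $\liminf_{k\to\infty}\Phi_{\rho'}(-s/k)^k\ge e^{-\rho's\mathrm EU}$. For $\rho'\ge1$ this follows from Jensen's inequality. For $\rho'<1$ we have $|(1+z)_+^{\rho'}-1|\le|z|$, so $\Phi_{\rho'}'(0)=\rho'\mathrm EU$ by dominated convergence. Thus $\Phi_{\rho'}(s)\le e^{\rho's\mathrm EU}$. Letting $\rho'\uparrow\rho$ and using Fatou's lemma gives (3). □

**Proof of Theorem 2.** Put $U=\mu+\varepsilon$, so that $\mathrm EU^2=r$ and $\mathrm EU^3=\mu^3+3\mu+\kappa$. Whenever $\mathrm E|U|^{r}<\infty$, Taylor's theorem and dominated convergence give

$$\Phi_r(s)-e^{r\mu s}=\gamma s^3+o(s^3)\qquad(s\to0), \tag{15}$$

where

$$\gamma=\frac{r\mu^2}{6}\big\{(\mu^2-1)\mathrm EU^3-\mu r^2\big\}=\frac{r\mu^2}{6}\big\{\kappa(\mu^2-1)-4\mu\big\}.$$

Here the quadratic terms cancel because $r(r-1)\mathrm EU^2=r^2\mu^2$. Dominated convergence applies because the Taylor remainder of $(1+z)_+^r$ is at most $C(|z|^3+|z|^{\max(r,3)})$ in absolute value.

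(a) Suppose that $U\in\mathcal S_r$. If $P(U>0)>0$, then $\Phi_r(s)\to\infty$ as $s\to\infty$, and (3) forces $\mu>0$. In the same way, $P(U<0)>0$ forces $\mu<0$. So $\mu\ne0$ and $\mu U\ge0$ almost surely, and (3) then gives $\mathrm E|U|^r<\infty$.

As (3) holds for both signs of $s$, (15) shows that $\gamma=0$. Since $\mathrm EU^3$ has the sign of $\mu$, the first expression for $\gamma$ gives $\mu^2>1$. The second then gives $\kappa\ne0$ and $\mu=\mu_*$.

(b) Take $\mu=\mu_*$ and put $\Delta(y)=(\mu_*+y)^2-r_*\tau_\varepsilon(y)$, which we may take to be convex. By (10) and (11),

$$\mathrm E\tau_\varepsilon(\varepsilon)=1,\qquad\mathrm E\{\varepsilon\tau_\varepsilon(\varepsilon)\}=\kappa/2. \tag{16}$$

Therefore

$$\mathrm E\Delta(\varepsilon)=0,\qquad \mathrm E\{\varepsilon\Delta(\varepsilon)\}=2\mu_*-\kappa(\mu_*^2-1)/2=0. \tag{17}$$

By Lemma 3, it is enough to show that $\mathrm E\{\Delta(\varepsilon)g(\varepsilon)\}\ge0$ for the non-negative convex function $g(y)=g_s(\mu_*+y)$. This is clear if $\Delta(\varepsilon)\ge0$ almost surely.

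Otherwise $\{\Delta<0\}$ is an interval of positive probability, with end points $y_1<y_2$. They cannot both be infinite, by (17). Suppose that exactly one is finite, and call it $y'$. Then $(\varepsilon-y')\Delta(\varepsilon)$ has constant sign and mean zero, so it vanishes almost surely. Together with $\mathrm E\Delta(\varepsilon)=0$ this gives $\Delta(\varepsilon)=0$ almost surely, a contradiction.

So $y_1$ and $y_2$ are finite. Let $\bar g$ be the affine function that agrees with $g$ at these two points. Then $(g-\bar g)\Delta\ge0$, and by (17),

$$\mathrm E\{\Delta(\varepsilon)g(\varepsilon)\}=\mathrm E\big[\Delta(\varepsilon)\{g(\varepsilon)-\bar g(\varepsilon)\}\big]\ge0.$$

It remains to check the three lattice families. For an integer-valued $V$ with probabilities $f(j)$, the function $H_V$ is determined by $H_V(\infty)=0$ and

$$H_V(j-1)-H_V(j)=(j-\mathrm EV)f(j).$$

It follows that $H_V(j)/f(j)$ equals $\theta$ for the Poisson law with mean $\theta$, and $p(k-j)$ for the binomial law with parameters $k$ and $p$. It equals $q(j+\nu)/(1-q)$ for the negative binomial law $f(j)\propto\binom{j+\nu-1}{j}q^j$. In each case $\tau_V$ is affine and all moments are finite. The skewness is non-zero except for the binomial law with $p=1/2$.

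(c) Let $d$ be the coefficient of $y^2$ in $\tau=\tau_\varepsilon$. By (16),

$$\tau(y)=dy^2+\kappa(\tfrac12-d)y+1-d.$$

Inside the support $H_\varepsilon'=-yH_\varepsilon/\tau$, so

$$H_\varepsilon(y)=H_\varepsilon(0)\exp\Big\{-\int_0^y\frac{u}{\tau(u)}\,\mathrm du\Big\}. \tag{18}$$

As $H_\varepsilon$ tends to zero at the ends of the support, each finite end point is a zero of $\tau$. If $d\le0$, the support is bounded or (18) gives exponential tails, so all moments are finite. If $d>0$, then $\tau$ cannot be positive between two zeros. The support is then unbounded, and by (18) the density decays like $|y|^{-2-1/d}$. In this case $\mathrm E|\varepsilon|^q<\infty$ exactly when $q<1+1/d$. Condition 2 therefore gives $d<1/2$.

The discriminant of $\tau$ is $(\kappa^2+4)(\frac12-d)^2-1$, and $(\kappa^2+4)^{-1/2}=\frac12-1/r_*$. Hence the law is of type IV exactly when $d>1/r_*$. There are three cases.

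If $d>1/r_*$, the support is the whole line, and (a) excludes a calibrating origin.

If $d<1/r_*$, Condition 3 holds and (b) applies.

If $d=1/r_*$, then $\Delta$ is affine, so it vanishes by (17). Equation (18) then shows that $\mu_*+\varepsilon$ is distributed as $\mu_*\rho/G$ with $\rho=r_*$, and Lemma 2 applies. □

**Proof of Proposition 1.** (a) Scale the weights so that $\max|w_i|=1$. By (15), $\log\Phi_r(s)=r\mu s+\gamma s^3+o(s^3)$ with $\gamma\ne0$. Choose $|\lambda|$ small and fixed, with the sign of $\lambda$ such that $\gamma\lambda^3\sum w_i^3>0$. Since $\sum w_i=0$, there is a $\delta>0$ such that $\sum\log\Phi_r(\lambda w_i)\ge3\delta N$ along the sequence.

As $\rho'\uparrow r$, $\log\Phi_{\rho'}$ tends to $\log\Phi_r$ uniformly on $[-|\lambda|,|\lambda|]$. Hence $\mathrm EM(\lambda)^{\rho'}\ge e^{2\delta N}$ for some fixed $\rho'<r$. The result follows from (14), applied to each design with $\rho=r$ and with $C$ equal to the supremum in the statement.

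(b) Suppose that such a constant exists. Then, for each $0<\beta<1$, $\mathrm Ee^{\beta Z^2/2}$ is bounded over all designs by some $C'$. For any scaling of the weights,

$$\sum w_i\varepsilon_i\le\frac{\beta Z^2}{2}+\frac1{2\beta}\sum w_i^2.$$

Take $j$ weights equal to $s$ and $jk$ equal to $-s/k$. As $\mathrm Ee^{-s\varepsilon/k}\ge1$, we get

$$(\mathrm Ee^{s\varepsilon})^j\le C'\exp\{js^2(1+1/k)/(2\beta)\}.$$

Take $j$th roots and let $j\to\infty$, then $k\to\infty$ and $\beta\uparrow1$. This gives $\mathrm Ee^{s\varepsilon}\le e^{s^2/2}$ for all $s$. Comparing cubic terms at $s=0$ shows that $\kappa=0$. □

**Proof of Corollary 1.** By (7), whenever $w_i\neq0$ we have $U_i=\sigma(X_i)(\mu_*+\varepsilon_i+\delta_i)$ with $\delta_i\ge0$. By Theorems 1(b) and 2(a), $\mu_*+\varepsilon\in\mathcal S_{r_*}$. Lemma 2 gives $U_i\in\mathcal S_{r_*}$, and Theorem 1(a) applies. □

**Proof of Theorem 3.** (a) We condition as Fisher (1934) did in location models. Discard the indices with $w_i=0$, and put $v_i=w_i\theta_i$ and $T_i=\theta_i/U_i$. The $T_i$ are independent, with density proportional to $t^\rho e^{-\rho t}$, that is, to $e^{-\rho F_0(t)}$. Also $\sum v_i=0$ by (2), and

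$$M(\lambda)=\prod_i\frac{(T_i+\lambda v_i)_+}{T_i}.$$

The line through $\mathbf T$ with direction $\mathbf v$ meets the positive orthant in a bounded segment. Let $\mathbf V$ be the unique point of this segment at which the product of the coordinates is largest. It depends only on the line. Write $\mathbf T=\mathbf V+\zeta\mathbf v$ and $a_i=v_i/V_i$. Maximality gives $\sum a_i=0$, and with $F$ as in Lemma 4,

$$l_c(b_n)=2F(\zeta).$$

The sum of the coordinates is constant along the line, because $\sum v_i=0$. So, given the line, $\zeta$ has density proportional to

$$\prod_i(1+a_iz)^\rho=e^{-\rho F(z)}.$$

This is the conditional density mentioned in the Introduction.

Let $t>0$ and $y_1=t/(2\rho)$. By Fubini's theorem, the conditional odds of the event $\{F(\zeta)\ge y_1\}$ are

$$\frac{\int_{y_1}^\infty e^{-\rho y}\{\Lambda(y)/\Lambda(y_1)-1\}\,\mathrm dy}{\int_0^\infty e^{-\rho y}\,\Lambda(\min(y,y_1))/\Lambda(y_1)\,\mathrm dy}.$$

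By Lemma 4, replacing $\Lambda$ by $\Lambda_0$ cannot decrease the numerator or increase the denominator. After this replacement the ratio is the odds of $\{D_\rho\ge t\}$, since $D_\rho=2\rho F_0(G/\rho)$. This proves (8).

For sharpness, take the two-point design with $\mathbf v$ proportional to $(1,-1/k,\dots,-1/k)$, and rescale so that $v_1=1$. Since $\mathrm E(1/T_i)=1$, the strong law of large numbers gives, almost surely as $k\to\infty$,

$$M(1-T_1)\to T_1^{-1}e^{T_1-1}=e^{F_0(T_1)}.$$

As $D_\rho$ has a continuous law, Fatou's lemma gives $\liminf_kP(\rho\,l_c(b_n)\ge t)\ge P(D_\rho\ge t)$.

(b) Put $B=e^{t/(2\rho)}$. Each $M(\lambda)$ is convex in each $U_i$ separately. By (1), $(e^{l_c(b_n)/2}-B)_+$ is an increasing limit of finite non-negative functions with the same property. Replacing the $U_i$ one at a time by independent inverse gamma variables, and then applying (a), gives

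$$\mathrm E\big(e^{l_c(b_n)/2}-B\big)_+\le\mathrm E\big(e^{D_\rho/(2\rho)}-B\big)_+.$$

The density of $D_\rho$ at $u$ is proportional to $e^{-u/2}\Lambda_0'(u/(2\rho))$, and $\Lambda_0'$ is decreasing because $F_0$ is convex. Hence $P(D_\rho\ge t+u)\le e^{-u/2}P(D_\rho\ge t)$ for $u\ge0$, and

$$\mathrm E\big(e^{D_\rho/(2\rho)}-B\big)_+=\frac B{2\rho}\int_0^\infty e^{u/(2\rho)}P(D_\rho\ge t+u)\,\mathrm du\le\frac{B}{\rho-1}\,P(D_\rho\ge t).$$

Markov's inequality at the level $B/(\rho-1)$ gives the stated bound.

For the last assertion, drop the index $i$. Let $\pi(u)=\mathrm E(U-u)_+$, and let $\pi_0$ be the same function for $\theta\rho/G$. Then $\pi''=f$ and $H_U=\pi-(u-\theta)\pi'$. For $\theta\rho/G$ the assumed inequality holds with equality, as one sees by differentiating $u^{-\rho}e^{-\rho\theta/u}$. So $\omega=\pi-\pi_0$ satisfies

$$u^2\omega''(u)\ge\rho\{\omega(u)-(u-\theta)\omega'(u)\}\quad\text{for almost all }u>0,\qquad \omega(0)=\omega(\infty)=0.$$

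Near a positive maximum of $\omega$ the right-hand side would be positive, so $\omega$ would be strictly convex there, which is impossible. Thus $\pi\le\pi_0$. As the two variables are positive and have the same mean, this is the convex ordering. □

## References

Buldygin, V.V. and Kozachenko, Yu.V. (2000) *Metric Characterization of Random Variables and Random Processes*. Providence, RI: American Mathematical Society.

Calonico, S., Cattaneo, M.D. and Farrell, M.H. (2022) Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, **28**, 2998–3022.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, S.X. and Qin, Y.S. (2000) Empirical likelihood confidence intervals for local linear smoothers. *Biometrika*, **87**, 946–953.

Fang, Q., Guo, S., Hong, Y. and Qiao, X. (2025) On robust empirical likelihood for nonparametric regression with application to regression discontinuity designs. arXiv:2504.01535.

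Fisher, R.A. (1934) Two new properties of mathematical likelihood. *Proc. Roy. Soc. London Ser. A*, **144**, 285–307.

Fradelizi, M., Madiman, M. and Wang, L. (2016) Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, pp. 45–60. Cham: Birkhäuser.

Goldstein, L. and Reinert, G. (1997) Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, **7**, 935–952.

Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009) Extending the scope of empirical likelihood. *Ann. Statist.*, **37**, 1079–1111.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026) Combining e-values using demi-supermartingales. arXiv:2603.10329.

Mykland, P.A. (1995) Dual likelihood. *Ann. Statist.*, **23**, 396–421.

Owen, A. (1988) Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, **75**, 237–249.

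Qin, G. and Tsao, M. (2005) Empirical likelihood based inference for the derivative of the nonparametric regression function. *Bernoulli*, **11**, 715–735.

Ramdas, A. and Martinez-Taboada, D. (2026) Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Stein, C. (1986) *Approximate Computation of Expectations*. Hayward, CA: Institute of Mathematical Statistics.

Tsao, M. (2004) Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.*, **32**, 1215–1221.

Walther, G. (2021) Tail bounds for empirically standardized sums. arXiv:2109.06371.

Wang, W. and Zhao, L.H. (2003) Nonparametric tests for the mean of a non-negative population. *J. Statist. Plann. Inference*, **110**, 75–96.

Zhu, Y. and Duchi, J.C. (2026) Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
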